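\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Rad}{\mathcal{R}_n(\mathcal{W})}
\newcommand{\Bpi}{\mathcal{B}_\pi}
\newcommand{\Bpihat}{\hat{\mathcal{B}}_\pi}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A One-Induction Proof of the Generalization Bound for \\ Black-box Off-policy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Black-box off-policy estimation evaluates a policy by reweighting logged transitions, with no knowledge of the policies that produced them. Mousavi, Li, Liu and Zhou~\cite{mousavi20} proposed a kernel estimator for this task and bounded its generalization error by the Rademacher complexity of the weight class. Their proof combines McDiarmid's inequality, symmetrization, polarization and the contraction principle. In this work, we replace these four steps by one induction on the sample size, which uses nothing beyond Hoeffding's lemma and the inequalities of Jensen and Markov. The resulting bound is slightly stronger than the original. It also justifies the stated confidence term, for which the original argument falls short by a factor of two.
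\end{abstract}

\section{Introduction}

In reinforcement learning, one often has to judge a policy from data that other policies collected. Over long horizons, a natural approach is to reweight the logged state-action pairs until they look stationary under the target policy. Mousavi et al.~\cite{mousavi20} do so by minimizing a maximum mean discrepancy (MMD). Their main theorem states that the weights fitted to the observed transitions are nearly as good as the weights one would choose if the dynamics were known.

The theorem calls for a bound that is uniform over both a weight function $W$ and a discriminator $f$, which enter as a product. The existing treatment of this product has two drawbacks:
\begin{itemize}
\item It has several layers. McDiarmid's inequality passes from a tail to a mean, a ghost sample introduces random signs, polarization turns the product into squares, and contraction removes the squares. The first and last of these tools each rest on an induction of their own.
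\item It does not reach the stated constant. The bounded difference supplied to McDiarmid's inequality can be too small by a factor arbitrarily close to two.
\end{itemize}

In this paper, we handle the product directly. For $|z|\le 2$ and any reference value $c$,
\begin{equation}\label{eq:key}
wz \le cz + 2|w-c| .
\end{equation}
On the right, the first term does not involve the weight $w$, and the second does not involve the discriminator's output $z$. Our contributions are as follows:
\begin{itemize}
\item We prove the theorem by applying (\ref{eq:key}) once per transition inside an exponential moment. The proof needs no ghost sample, and quotes no concentration or comparison theorem for suprema.
\item We obtain the stated confidence term in full, and halve the constant in the other $1/\sqrt n$ term.
\end{itemize}
After discussing related work, we recall the setting and state the results. A two-state example then explains the factor of two. Complete proofs are in the appendices.

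\paragraph{Notation.}
We write $\Delta(\Xset)$ for the probability distributions on $\Xset$. The symbols $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to a Hilbert space $\Hset$. For a real function $u$, $\sup u$ is its supremum over its whole domain. The signs $\sigma_1,\sigma_2,\ldots$ are uniform on $\{-1,1\}$, and independent of each other and of the data.

\section{Related works}

Estimating weights for stationary distributions goes back to work such as \cite{liu18}. The estimator and both theorems studied here are due to \cite{mousavi20}, and a closely related minimax estimator is analyzed in \cite{uehara20}. The only earlier proof of the generalization theorem that we know is the original one. We keep its opening use of the triangle inequality and replace the rest. When only one fixed function has to be controlled, a Hoeffding inequality in Hilbert space suffices, as in \cite{feng21}. The difficulty here is uniformity over the weight class.

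The original proof can be shortened by using Maurer's vector contraction inequality~\cite{maurer16} in place of polarization and scalar contraction~\cite{ledoux91}. This leaves symmetrization and McDiarmid's inequality in place, and with them the factor of two. Contraction principles that avoid symmetrization have recently been obtained through the convex order~\cite{khribch26}.

Our argument borrows several ideas. Replacing one summand at a time under an arbitrary offset, and evaluating the two values of a sign at two different indices, is the method of Meir and Zhang~\cite{meir03}, which \cite{maurer16} extends. Applying Hoeffding's lemma to one observation at a time is the martingale method behind McDiarmid's inequality~\cite{mcdiarmid89}. Our potential function, in which the remaining data are replaced by a simpler random process, is modeled on the random-playout relaxations of \cite{rakhlin12}; see \cite{rakhlin15} for the link between online learning and tail bounds. What we add is a comparison based on (\ref{eq:key}) that lets a single induction do all the work.

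\section{Problem Setting}

Consider a Markov decision process with state-action space $\Xset=\mathcal S\times\mathcal A$ and transition kernel $P$. A target policy $\pi$ induces a Markov chain on $\Xset$, which moves from $x$ to $x'=(s',a')$ with $s'\sim P(\cdot|x)$ and $a'\sim\pi(\cdot|s')$. The quantity to be estimated is the mean reward under a stationary distribution $d_\pi$ of this chain.

The data are $n$ transitions $(x_i,r_i,s_i')$, where $r_i$ is the reward and $s_i'\sim P(\cdot|x_i)$. As in the analysis of \cite{mousavi20}, the transitions are independent. The laws of the $x_i$ are unknown, and we do not need them to be equal.

\section{Black-box estimation}

The \emph{backward flow} operator $\Bpi$ maps the law of $x$ to the law of $x'$, and extends linearly to finite measures. Thus $d_\pi=\Bpi d_\pi$, and the estimator looks for weights that nearly solve this equation.

\subsection{Black-box estimator with MMD}

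Let $\Wset$ be a class of nonnegative functions on $\Xset$. Each $W\in\Wset$ gives weights $w_i=W(x_i)/n$, a measure $d_w$ with mass $w_i$ at each $x_i$, and a reward estimate $\sum_i w_ir_i$. The empirical counterpart $\Bpihat d_w$ of $\Bpi d_w$ puts mass $w_i$ on the state $s_i'$ and spreads it over actions according to $\pi$.

Let $\kk$ be a bounded positive definite kernel on $\Xset$, with reproducing kernel Hilbert space $\Hset$ and feature map $\phi(x)=\kk(x,\cdot)$. The MMD between two measures is\footnote{This is the definition in \cite{mousavi20}, and the one used in their generalization proof. They also use the same symbol for its square. Squaring changes neither the minimizers nor Theorem~\ref{thm:consistency}.}
\[
\D_\kk(\nu_1\,\|\,\nu_2):=\sup_{\norm f\le1}\int f\,\mathrm d(\nu_1-\nu_2)=\Big\|\int\phi\,\mathrm d(\nu_1-\nu_2)\Big\| .
\]
The kernel is \emph{strictly integrally positive definite} if this vanishes only when $\nu_1=\nu_2$. We make the usual assumptions that all functions are measurable and that suprema may be restricted to fixed countable subsets of $\Wset$ and $\Hset$. They hold automatically when $\Xset$ is finite.

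Define the expected and observed next features by
\[
\mu(x):=\E[\phi(x')\mid x],\qquad y_i:=\E_{a\sim\pi(\cdot|s_i')}[\phi(s_i',a)],
\]
so that $\E[y_i\mid x_i]=\mu(x_i)$. The expected and empirical losses are then
\begin{equation}\label{eq:losses}
\begin{aligned}
L(W)&:=\D_\kk(d_w\,\|\,\Bpi d_w)=\Big\|\frac1n\sum_{i=1}^n W(x_i)\big(\phi(x_i)-\mu(x_i)\big)\Big\|,\\
\hat L(W)&:=\D_\kk(d_w\,\|\,\Bpihat d_w)=\Big\|\frac1n\sum_{i=1}^n W(x_i)\big(\phi(x_i)-y_i\big)\Big\| .
\end{aligned}
\end{equation}

\subsection{Theoretical Analysis}

\paragraph{Consistency.}
For completeness, we first recall Theorem~4.1 of \cite{mousavi20}, which explains what the loss measures. Appendix~\ref{app:consistency} gives their argument in feature notation.

\begin{thm}\label{thm:consistency}
Let $\kk$ be strictly integrally positive definite, and let $d_\pi$ be the only fixed point of $\Bpi$ in $\Delta(\Xset)$. For $d\in\Delta(\Xset)$, the loss $\D_\kk(d\,\|\,\Bpi d)$ vanishes exactly when $d=d_\pi$. Moreover, it equals $\D_{\tilde\kk}(d\,\|\,d_\pi)$ for the positive definite kernel
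\[
\tilde\kk(x,\bar x):=\E\big[\kk(x,\bar x)-\kk(x,\bar x')-\kk(x',\bar x)+\kk(x',\bar x')\mid x,\bar x\big],
\]
where $x'$ and $\bar x'$ are independent successors of $x$ and $\bar x$.
\end{thm}

\paragraph{Generalization.}
We now turn to the main result. Write
\[
M:=\sup_{W\in\Wset}\norm W_\infty<\infty,\qquad
r_\kk:=\sup_x\sqrt{\kk(x,x)},\qquad
\Rad:=\E\sup_{W\in\Wset}\frac1n\sum_{i=1}^n\sigma_iW(x_i).
\]

\begin{thm}\label{thm:generalization}
Let $\hat W$ minimize $\hat L$ and let $W_*$ minimize $L$ over $\Wset$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
L(\hat W)-L(W_*)\le 16\,r_\kk\Rad+Mr_\kk\,\frac{8+\sqrt{8\log(1/\delta)}}{\sqrt n}.
\end{equation}
\end{thm}

With $r_{\max}:=\max(M,r_\kk)$, the right side of (\ref{eq:main}) is at most
\begin{equation}\label{eq:original}
16\,r_{\max}\Rad+\frac{16r_{\max}^2+r_{\max}^2\sqrt{8\log(1/\delta)}}{\sqrt n},
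\end{equation}
which is the bound in Theorem~4.2 of \cite{mousavi20}.

The proof is in Appendix~\ref{app:generalization}. After rescaling, it exchanges each product $W(x_i)\ip{f}{y_i-\mu(x_i)}$ for the sum $8\sigma_iW(x_i)+4\ip{f}{y_i-\mu(x_i)}$. Each exchange costs a factor $e^{\lambda^2/2}$ in the exponential moment of order $\lambda$. When all terms have been exchanged, the suprema over $W$ and $f$ separate. These two suprema and the accumulated cost are the three terms of (\ref{eq:main}).

\section{Toy Example}

The proof in \cite{mousavi20} applies McDiarmid's inequality to
\begin{equation}\label{eq:Z}
Z:=\sup_{W\in\Wset}\Big\|\frac1n\sum_{i=1}^nW(x_i)\,\xi_i\Big\|,\qquad \xi_i:=y_i-\mu(x_i),
\end{equation}
on the grounds that replacing one transition changes $Z$ by at most $2Mr_\kk/n$. This is true when $x_i$ is held fixed, but not when it is replaced too.

To see this, take the states $\{-1,1\}$, a single action, $\kk(s,\bar s)=s\bar s$ and $\Wset=\{1\}$, so that $M=r_\kk=1$. Draw the logged states uniformly, and let the state flip with probability $p\in(0,1/2)$. A transition $-1\to1$ has $\xi_i=2(1-p)$, and a transition $1\to-1$ has $\xi_i=-2(1-p)$. Start with $n\ge2$ transitions of the first kind and replace one by the second kind. Then $Z$ changes by $4(1-p)/n>2/n$.

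The valid bounded difference is $4Mr_\kk/n$. With it, the original argument yields $\sqrt{32\log(1/\delta)}$ in place of $\sqrt{8\log(1/\delta)}$. Our induction avoids this loss by applying Hoeffding's lemma with $x_i$ fixed and charging the randomness of $x_i$ to the complexity terms.

\section{Conclusions}

We proved the generalization bound for black-box off-policy estimation, with its stated constants, from one elementary comparison and one induction. Like the original analysis, the proof uses independence between transitions. Adapting it to data from a single trajectory is a natural next step.

\appendix

\section{Proof of Theorem~\ref{thm:consistency}}\label{app:consistency}

The loss vanishes exactly when $d=\Bpi d$, that is, when $d=d_\pi$. Next, put $\psi:=\phi-\mu$. Then $\tilde\kk(x,\bar x)=\ip{\psi(x)}{\psi(\bar x)}$, so $\tilde\kk$ is a positive definite kernel with feature map $\psi$. Stationarity gives $\E_{d_\pi}\psi=0$, and hence
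\[
\D_\kk(d\,\|\,\Bpi d)=\norm{\E_d\psi}=\norm{\E_d\psi-\E_{d_\pi}\psi}=\D_{\tilde\kk}(d\,\|\,d_\pi).
\]

\section{Proof of Theorem~\ref{thm:generalization}}\label{app:generalization}

If $Mr_\kk=0$, both losses vanish. Otherwise, dividing $W$ by $M$ and $\kk$ by $r_\kk^2$ divides both sides of (\ref{eq:main}) by $Mr_\kk$. We may therefore assume $M=r_\kk=1$. Then $0\le W\le1$ and $\norm{y_i}\le1$, so the independent vectors $\xi_i=y_i-\E[y_i\mid x_i]$ satisfy
\begin{equation}\label{eq:xi}
\E[\xi_i\mid x_i]=0,\qquad \norm{\xi_i}\le2,\qquad \E\big[\norm{\xi_i}^2\mid x_i\big]\le1 .
\end{equation}
Put $\lambda:=\sqrt{2\log(1/\delta)/n}$ and $A:=8\Rad+4/\sqrt n$. The right side of (\ref{eq:main}) is $2(A+\lambda)$. Since $0\le L\le2$ and $A\ge0$, we may assume $\lambda\le1$.

By (\ref{eq:losses}) and the triangle inequality, $|L-\hat L|\le Z$ on $\Wset$, with $Z$ as in (\ref{eq:Z}). Hence $L(\hat W)-L(W_*)\le2Z$, and it suffices to show that $\Pr(Z>A+\lambda)\le\delta$.

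On $\Theta:=\Wset\times\{f\in\Hset:\norm f\le1\}$, define the random functions
\[
X_i(W,f):=W(x_i)\ip{f}{\xi_i},\qquad Y_i(W,f):=8\sigma_iW(x_i)+4\ip{f}{\xi_i}.
\]
Then $\sup\sum_iX_i=nZ$. Independence and (\ref{eq:xi}) give $\E\|\sum_i\xi_i\|^2\le n$, so
\[
\E\sup\sum_iY_i=8n\Rad+4\,\E\Big\|\sum_i\xi_i\Big\|\le nA .
\]
Lemma~\ref{lem:induction} below, with $u=0$ and $j=n$, now gives $\E e^{\lambda nZ}\le e^{n\lambda^2/2+\lambda nA}$. By Markov's inequality,
\[
\Pr(Z>A+\lambda)\le e^{-n\lambda^2/2}=\delta ,
\]
as required. It remains to prove that lemma, starting with the comparison for a single transition.

\begin{lem}\label{lem:compare}
For every $i$ and every bounded $u:\Theta\to\mathbb R$,
\[
2\,\E\sup(u+X_i)\le\E\sup(u+Y_i)+\sup u .
\]
\end{lem}

\begin{proof}
Condition on $x_i$ throughout, drop the index $i$, and add a constant to $u$ so that $\sup u=0$. Let
\[
Y^t(W,f):=8\sigma W(x)+4t\ip f\xi,\qquad \Psi(t):=\E\sup(u+Y^t).
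\]
The function $\Psi$ is convex. Since $\xi$ is centered, Jensen's inequality gives $\Psi(t)\ge\Psi(0)$ for all $t$. Thus $\Psi$ is nondecreasing on $[0,1]$.

Fix $\theta_0=(W_0,f_0)\in\Theta$ and put $c:=W_0(x)\in[0,1]$. Given $\xi$ and any $\theta=(W,f)$, bound $\sup(u+Y^c)$ from below by its value at $\theta$ when $\sigma$ is the sign of $W(x)-c$ (say $+1$ in a tie), and by its value at $\theta_0$ for the other sign. This gives
\begin{align*}
2\,\E_\sigma\sup(u+Y^c)
&\ge u(\theta)+4\big(c\ip f\xi+2|W(x)-c|\big)+u(\theta_0)+4c\ip{f_0}\xi\\
&\ge 4\big(u(\theta)+X(\theta)\big)+u(\theta_0)+4c\ip{f_0}\xi ,
\end{align*}
where the second line uses $u(\theta)\le0$ and (\ref{eq:key}). Take the supremum over $\theta$ and then the expectation over $\xi$. The last term has mean zero, so
\[
4\,\E\sup(u+X)+u(\theta_0)\le2\Psi(c)\le2\Psi(1)=2\,\E\sup(u+Y).
\]
Taking the supremum over $\theta_0$ finishes the proof.
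\end{proof}

The induction uses Hoeffding's lemma~\cite{hoeffding63}: a random variable $g$ with values in an interval of length $2$ satisfies $\E e^{\lambda g}\le e^{\lambda\E g+\lambda^2/2}$ for all real $\lambda$.

\begin{lem}\label{lem:induction}
For $0\le\lambda\le1$, $0\le j\le n$ and every bounded $u:\Theta\to\mathbb R$,
\[
\E\exp\Big(\lambda\sup\Big(u+\sum_{i\le j}X_i\Big)\Big)\le\exp\Big(\frac{j\lambda^2}2+\lambda\,\E\sup\Big(u+\sum_{i\le j}Y_i\Big)\Big).
\]
\end{lem}

\begin{proof}
The case $j=0$ is an equality. For $j\ge1$ and a deterministic function $v$, let $V(v):=\E\sup(v+\sum_{i<j}Y_i)$. Condition on the $j$th transition and apply the induction hypothesis to $u+X_j$. It then remains to show that
\begin{equation}\label{eq:step}
\E e^{\lambda g}\le\exp\Big(\frac{\lambda^2}2+\lambda\big(\E V(u+Y_j)-V(u)\big)\Big),
\qquad\text{where } g:=V(u+X_j)-V(u).
\end{equation}
With $x_j$ fixed, changing $y_j$ moves $X_j$ by at most $2$ at every point of $\Theta$, so $g$ ranges in an interval of length $2$. Its conditional mean $h:=\E[g\mid x_j]$ lies in $[0,1]$ by (\ref{eq:xi}): the lower bound is Jensen's inequality, and the upper bound follows from $g\le\norm{\xi_j}$. Hoeffding's lemma given $x_j$, followed by $e^t\le1+2t$ on $[0,1]$, yields
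\[
\E e^{\lambda g}\le e^{\lambda^2/2}\,\E e^{\lambda h}\le e^{\lambda^2/2}(1+2\lambda\E g)\le e^{\lambda^2/2+2\lambda\E g}.
\]
Finally, apply Lemma~\ref{lem:compare} to $u+\sum_{i<j}Y_i$, conditionally on $Y_1,\ldots,Y_{j-1}$, and average. The result is $2\,\E g\le\E V(u+Y_j)-V(u)$, which proves (\ref{eq:step}).
\end{proof}

\paragraph{Remark.}
The same proof covers three variants of the setting.
\begin{itemize}
\item \emph{Sampled next actions.} One may take $y_i=\phi(s_i',a_i')$ with $a_i'\sim\pi(\cdot|s_i')$, as in the appendix of \cite{mousavi20}. We used only $\norm{y_i}\le r_\kk$ and $\E[y_i\mid x_i]=\mu(x_i)$.
\item \emph{Constrained weights.} Both minimizations may be restricted to the same data-dependent subset of $\Wset$, for example by requiring $\sum_iw_i=1$. We used only $\hat L(\hat W)\le\hat L(W_*)$.
\item \emph{Signed weights.} The model of \cite{mousavi20} has $W\ge0$, which we used only for $\Psi(c)\le\Psi(1)$. For $|c|\le1$, convexity and minimality at $0$ give
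\[
\Psi(c)\le\max_\pm\Psi(\pm1)\le\max_\pm\tfrac12\big(\Psi(\pm2)+\Psi(0)\big)\le\tfrac12\big(\Psi(2)+\Psi(-2)\big).
\]
Both lemmas therefore hold for signed $W$ with $Y_i=8\sigma_iW(x_i)+8\tau_i\ip f{\xi_i}$, where the $\tau_i$ are further independent uniform signs. Then $A=8\Rad+8/\sqrt n$, and the bound (\ref{eq:original}) still follows.
\end{itemize}

\end{document}
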